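# The Noiseless Conditional Bridge Computes a Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional bridge of Yu et al. (2026) samples a posterior on a Hilbert space through an SDE started at the observation. Its best reported errors on two-dimensional tasks come from switching the diffusion off. It then returns a single point and cannot be a sampler. We identify this point as a multivariate median of the posterior and prove a dimension-free mean–median inequality for it. For every log-concave posterior, its squared Cameron–Martin distance to the mean is at most 0.886 times the variance. In that norm, the noiseless bridge therefore has smaller mean-squared error than an exact sampler. Without log-concavity no such inequality holds, even in the plane, and we find the sharp rate at which the error can grow.

## 1 Introduction

Stochastic interpolants (Albergo et al., 2023) join two distributions by a family of SDEs indexed by a diffusion parameter $\varepsilon\ge0$. When the starting point is random, this parameter does not affect the law of the output, and it is usually tuned for accuracy.

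Yu et al. (2026) construct interpolants on a Hilbert space, together with a *conditional bridge* from an observation $x_0$ to the posterior law of $x_1$. Their theory assumes $\varepsilon>0$, yet $\varepsilon=0$ gives the smaller error on all four of their two-dimensional tasks. Since the bridge starts from a deterministic point, setting $\varepsilon=0$ turns a sampler into a point estimator.

We ask which estimator this is, and whether it is more accurate than a posterior sample. In one dimension it is the median, which lies within one standard deviation of the mean (Hotelling & Solomons, 1932). In higher dimensions the two settings considered by Yu et al., log-concavity and bounded support, give opposite answers.

**Contributions.** (i) We show that the noiseless bridge has infinitely many solutions, and that Euler's method selects one which generalises the median. (ii) We prove a mean–median inequality, with constant below one, for all log-concave posteriors in finite or infinite dimension. (iii) We prove a sharp logarithmic bound for arbitrary posteriors, and show that bounded support does not prevent an arbitrarily large relative error.

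## 2 Preliminaries

### 2.1 The Conditional Bridge

**Setting.** Let $C$ be a positive-definite trace-class operator on a separable Hilbert space $H$, with Cameron–Martin space $H_C=C^{1/2}H$. Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product **of $H_C$**. The finite-dimensional case $H=\mathbb R^n$, $C=I$ is included.

Fix $x_0\in H_C$ and let $\mu$ be the law of $x_1$ given $x_0$. We assume that $\mu$ is a measure on $H_C$ with finite second moment. Write $\bar x$ for its mean, $\lambda_i$ for the eigenvalues of its covariance on $H_C$, and
$$\operatorname{Var}(\mu)=\int|x-\bar x|^2\,d\mu=\sum_i\lambda_i .$$
We use the interpolant from the experiments of Yu et al.,
$$x_t=(1-t)x_0+tx_1+\gamma(t)z,\qquad \gamma(t)=\sqrt{bt(1-t)},\qquad z\sim N(0,C),$$
and put $r(t)=t/\gamma(t)$, which increases from $0$ to $\infty$.

**The drift.** Given $x_t=(1-t)x_0+ty$ with $y\in H_C$, Bayes' formula assigns to $x_1$ the law
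$$\nu_{r,y}(dx)\propto e^{-r^2|x-y|^2/2}\,\mu(dx),\qquad r=r(t).$$
We denote its mean by $m(r,y)$. In infinite dimensions this is a choice of version of the conditional law. It is the version used in the proofs of Yu et al., and it is the pointwise limit of the Galerkin truncations.

At $\varepsilon=0$ the bridge has drift $\mathbb E[\dot x_t\mid x_0,x_t]$. This gives the *conditional bridge ODE* (CB-ODE)
$$\dot X_t=f(t,X_t),\qquad f(t,x)=\frac{1-2t}{2t(1-t)}(x-x_0)+\frac{m(r(t),y)-x_0}{2(1-t)},\tag{1}$$
where $x=(1-t)x_0+ty$. Since $\mathbb Ez=0$, we set $f(0,x_0)=\bar x-x_0$.

### 2.2 Log-Concave Measures

A measure on $H_C$ is *log-concave* if all its finite-dimensional linear images are. This class is closed under weak limits (Borell, 1974). It contains the posteriors allowed by the Bayesian hypothesis of Yu et al., which have a convex potential relative to a Gaussian measure on $H_C$.

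On $\mathbb R^n$ we use two classical facts (Brascamp & Lieb, 1976). Convolution preserves log-concavity. If a density is $e^{-\langle Bx,x\rangle/2}$ times a log-concave function, with $B\succ0$, then its covariance is $\preceq B^{-1}$. We also need the following recent result, stated here without the isotropic normalisation.

**Theorem 1** (Letwin, 2026, Theorem 1.2). *If $X$ is a centred log-concave vector in $\mathbb R^n$ with covariance $\Sigma$, then for every symmetric matrix $A$,*
$$\operatorname{Var}\langle AX,X\rangle\le8\operatorname{Tr}\big((A\Sigma)^2\big).$$

### 2.3 Challenges at Zero Diffusion

**No uniqueness.** The drift (1) is singular at $t=0$, so the initial condition does not determine the solution.

**No averaging.** We must follow a single trajectory. Identities that hold on average under the law of $x_t$ do not control it.

**Infinitely many scales.** The trajectory moves at every noise level. An energy estimate bounds the sum of the squares of these displacements, but does not bound their sum.

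## 3 The Bridge Median

We first determine which solution is computed.

**Theorem 2 (Selection).**

*(i) For every $h\in H_C$, the CB-ODE has exactly one solution $X^h$ on $(0,1)$ with $(X^h_t-x_0)/\gamma(t)\to h$ as $t\downarrow0$. All these solutions start at $x_0$, and only $X^0$ does so with finite speed.*

*(ii) Let $T<1$. On any sequence of partitions of $[0,T]$ with mesh tending to zero, the explicit Euler iterates started at $x_0$ converge uniformly to $X^0$.*

*Proof.* See Appendix A.1. ∎

**Definition 3.** Write $X^0_t=(1-t)x_0+t\,y(r(t))$. We call $y$ the *median path* of $\mu$. The *bridge median* is
$$M(\mu)=\lim_{t\uparrow1}X^0_t=\lim_{r\to\infty}y(r),$$
whenever this limit exists in $H_C$.

Substitution in (1) shows that the median path solves
$$r\,y'(r)=m(r,y(r))-y(r),\qquad y(0+)=\bar x.\tag{2}$$
It therefore depends on $x_0$ only through $\mu$, and does not depend on $b$. It is equivariant under isometries of $H_C$, so $M(\mu)=\bar x$ when $\mu$ is centrally symmetric. The next result justifies the name.

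**Proposition 4.** *Suppose that the coordinates of $x_1\sim\mu$ in some orthonormal basis $(e_i)$ of $H_C$ are independent. Then $\langle y(r),e_i\rangle$ is the median of $\langle x_1,e_i\rangle+Z/r$, where $Z$ is an independent standard normal variable. It converges to the median of $\langle x_1,e_i\rangle$ whenever that median is unique.*

*Proof.* See Appendix A.2. ∎

## 4 Error Bounds

An independent draw from $\mu$ has mean-squared error $2\operatorname{Var}(\mu)$. The bridge median has mean-squared error $\operatorname{Var}(\mu)+|M(\mu)-\bar x|^2$. Switching the diffusion off thus improves on exact sampling precisely when $|M(\mu)-\bar x|^2<\operatorname{Var}(\mu)$.

### 4.1 Log-Concave Posteriors

Define the continuous increasing function
$$\psi(s)=\begin{cases}\frac18\big(\sqrt{1+4s}-1\big)^2,&0\le s\le1,\\[2pt] \frac38\log s+\frac34-\frac14\sqrt{4+1/s},&s\ge1.\end{cases}$$
The main step is a bound on how strongly the drift can point away from the mean.

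**Proposition 5.** *If $\mu$ is log-concave, then for all $r>0$ and $y\in H_C$, with $m=m(r,y)$,*
$$r^2\langle m-y,\;m-\bar x\rangle\le\sum_i\psi(r^2\lambda_i).\tag{3}$$

*Proof.* See Appendix B. ∎

*Remark.* In $\mathbb R^n$, the vector $r^2(m-y)$ is the score $\nabla\log p(y)$ of $\mu*N(0,r^{-2}I)$. The inequality $\sup p\le e^np(\bar x)$ of Fradelizi (1997) gives $\langle\nabla\log p(y),y-\bar x\rangle\le n$. Proposition 5 replaces $n$ by an effective dimension in which unresolved directions count only quadratically, as $\psi(s)\le s^2/2$. A linear count would make the integral below diverge.

**Theorem 6 (Mean–median inequality).** *If $\mu$ is log-concave, then $M(\mu)$ exists and*
$$|M(\mu)-\bar x|^2\le\kappa\operatorname{Var}(\mu),$$
*where*
$$\kappa=\int_0^\infty\frac{\psi(s)}{s^2}\,ds=\log\frac{1+\sqrt5}2+\frac{41-14\sqrt5}{24}=0.8851\ldots$$
*The same bound holds for $y(r)$ at every $r>0$. In particular, the noiseless bridge has strictly smaller mean-squared error than an exact sampler, unless $\mu$ is a point mass.*

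*Proof.* See Appendix C.2. ∎

No strong convexity, bounded support or product structure is required.

### 4.2 Arbitrary Posteriors

**Theorem 7.** *Let $V=\operatorname{Var}(\mu)$. For every $r>0$,*
$$|y(r)-\bar x|\le\sqrt V\left(1+\sqrt{\tfrac12\log_+(r\sqrt V)}\right).\tag{4}$$
*Conversely, for every $L\ge1$, any two-dimensional subspace of $H_C$ carries a boundedly supported law $\mu_L$ with*
$$1\le\operatorname{Var}(\mu_L)\le1+L^{-2},\qquad|M(\mu_L)-\bar x|=L.$$
*For $\mu_L$ and $r=L^2e^{2L^2}$, the ratio of the two sides of (4) tends to one as $L\to\infty$.*

*Proof.* See Appendix C.3. ∎

*Remark.* The law $\mu_L$ is supported on a parabola. The median path slides along the axis to the vertex, although that end of the parabola has very little mass.

## 5 Related Work

**Deterministic bridges.** Zhou et al. (2024) observed that a bridge ODE started from a fixed point produces averaged outputs. Zheng et al. (2025) discuss the initial singularity and restore diversity with a "booting noise", which corresponds to $h$ in Theorem 2. Dividing the state by $\gamma$, as we do in Appendix A.1, is also their change of variables. Our results concern the output when no such noise is supplied.

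**Distortion of samplers.** The factor of two paid by posterior sampling is standard (Blau & Michaeli, 2018), and Ohayon et al. (2025) improve on it with a rectified flow started from the posterior mean. That guarantee averages over the starting point of the flow. Theorem 6 holds for each observation separately.

**Transport maps and medians.** In $\mathbb R^n$, the map $h\mapsto X^h_1$ is the heat-flow map of Kim & Milman (2012), and $M(\mu)$ is its value at the origin. Chernozhukov et al. (2017) define medians similarly through optimal transport. For $k$-strongly log-concave targets, the known Lipschitz estimates (Kim & Milman, 2012; Mikulincer & Shenfeld, 2023) give $|M(\mu)-\bar x|^2\le n/k$. This bound grows with dimension and is never below $\operatorname{Var}(\mu)$. We know of no earlier bound by a universal multiple of the variance.

**Thin-shell estimates.** Theorem 1 extends the sharp thin-shell inequality of Chen & Klartag (2026); see also Bizeul (2026). Brazitikos & Milman (2026) integrate it along Gaussian tilts to obtain small-ball estimates, and our Lemma 9 is an argument of the same kind. Here the centre of the tilt must move, which requires a strengthening of Theorem 1 (Lemma 8). We then combine tilts in both directions with the classical Gaussian rate–distortion bound (Cover & Thomas, 2006).

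## 6 Examples

**Exponential coordinates.** Let $h_1,h_2,\dots$ be eigenvectors of $C$, orthonormal in $H_C$, with eigenvalues $c_i$. Choose an orthonormal basis $e_1,\dots,e_n$ of $\operatorname{span}(h_1,\dots,h_n)$ with $\sum e_i=\sqrt n\,h_1$. Let $x_1=\sum\xi_ie_i$ with independent standard exponential $\xi_i$. Proposition 4 gives
$$M(\mu)-\bar x=-(1-\log2)\sqrt n\,h_1,\qquad\operatorname{Var}(\mu)=n.$$
The best constant in Theorem 6 is therefore at least $(1-\log2)^2\approx0.094$, and $\operatorname{Var}(\mu)$ cannot be replaced by $\max_i\lambda_i$.

The choice of norm is also necessary. Here $\|M(\mu)-\bar x\|_H^2=(1-\log2)^2nc_1$, while $\mathbb E\|x_1-\bar x\|_H^2\le\operatorname{Tr}C$. When $\dim H=\infty$, the inequality thus fails in the norm of $H$, for every $C$ and every constant.

**The mode.** The maximum a posteriori estimator has no comparable guarantee. Take the density proportional to $e^{-s}$ on the cone $\{(s,w)\in\mathbb R\times\mathbb R^{n-1}:|w|\le\delta s\}$. Its mode is at squared distance $n^2$ from its mean, and its variance tends to $n$ as $\delta\to0$.

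## 7 Conclusion

At zero diffusion the conditional bridge computes a median. In the Cameron–Martin norm, this median is more accurate than a posterior sample for every non-degenerate log-concave posterior, and it can be arbitrarily less accurate otherwise. Our results concern exact drifts, so they do not by themselves account for $L^2$ errors measured with trained networks. The optimal constant in Theorem 6, which lies between 0.094 and 0.886, remains open.

---

# Appendix

## Outline of Appendix

- Appendix A constructs the median path.
- Appendix B proves Proposition 5.
- Appendix C proves the two error bounds.

## A The Median Path

### A.1 Proof of Theorem 2

**Step 1: Removing the singularity.** Write $X_t=(1-t)x_0+ty$ and $u=ry$. Since $\dot r/r=1/(2t(1-t))$, equation (1) becomes $r\,dy/dr=m-y$, that is,
$$\frac{du}{dr}=\hat m(r,u):=\frac{\int x\,e^{-|rx-u|^2/2}\,d\mu}{\int e^{-|rx-u|^2/2}\,d\mu}.\tag{5}$$
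The right side is defined at $r=0$, where it equals $\bar x$. It is Lipschitz on bounded subsets of $[0,\infty)\times H_C$. Indeed, $w\mapsto e^{-|w|^2/2}$ is 1-Lipschitz, $\mu$ has a second moment, and the denominator is bounded below on bounded sets.

The density of $\nu_{r,y}$ is a decreasing function of $|x-y|$, so $|m-y|\le\int|x-y|\,d\mu$. Hence $\hat m$ grows at most linearly in $u$ when $r$ is bounded away from zero. Thus (5) has a unique global solution for each $u(0)=h$.

Now $(X_t-x_0)/\gamma(t)=u-rx_0$, which gives existence and uniqueness of $X^h$. For $h\ne0$, $|X_t^h-x_0|$ is of order $\sqrt t$. For $h=0$,
$$y(r)=\frac1r\int_0^rm(s,y(s))\,ds\longrightarrow\bar x\qquad(r\downarrow0),\tag{6}$$
so $(X^0_t-x_0)/t\to\bar x-x_0$. This proves (i).

**Step 2: A speed limit.** Let $\ell=2|\bar x-x_0|+2$. If $|x-x_0|\le\ell t$, then $|y|\le|x_0|+\ell$. Hence there is $\delta_0\le\min(T,1/2)$ such that $m=\hat m(r,ry)$ is within distance one of $\bar x$ for all such $x$ and all $t\le\delta_0$. By (1),
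$$|f(t,x)|\le\ell/2+|\bar x-x_0|+1=\ell .$$
By induction, the Euler iterates on any partition satisfy $|X^{(k)}-x_0|\le\ell t_k$ while $t_k\le\delta_0$.

**Step 3: Convergence.** Fix $\delta<\delta_0/2$ and take a grid point $t_k\in[\delta,2\delta]$. Up to time $t_k$, both the iterates and $X^0$ lie within $O(\delta)$ of $x_0$. Their $u$-coordinates at $t_k$ are therefore $O(\sqrt\delta)$.

By Grönwall's inequality for (5), the exact solution through $(t_k,X^{(k)})$ stays within $O(\sqrt\delta)$ of $X^0$ up to time $T$. On $[\delta,T]$ the drift is Lipschitz on bounded sets, so the Euler error relative to that solution vanishes with the mesh. Letting $\delta\to0$ proves (ii). ∎

### A.2 Proof of Proposition 4

The weight in (5) factorises, so each coordinate solves the one-dimensional equation for its own marginal. In one dimension, let $\mathsf N$ be the standard normal distribution function. By (5),
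$$\frac d{dr}\int\mathsf N(u-rx)\,d\mu=\int\mathsf N'(u-rx)\,(u'-x)\,d\mu=0.$$
The integral equals $1/2$ at $r=0$, and equals $\mathbb P(x_1+Z/r\le y(r))$ for $r>0$. As $r\to\infty$, the laws of $x_1+Z/r$ converge weakly to $\mu$. Their medians are thus bounded, and every limit point is a median of $\mu$. ∎

## B Proof of Proposition 5

### B.1 Reductions

We may take $\bar x=0$ and, by scaling, $r=1$. Let $\mu_n$ be the projection of $\mu$ onto the first $n$ eigenvectors of its covariance that have positive eigenvalue. The corresponding posterior means $m_n$ converge to $m$ by dominated convergence. Replacing $y$ by its projection changes neither $m_n$ nor $\langle m_n-y,m_n\rangle$. It therefore suffices to treat log-concave densities on $\mathbb R^n$.

Next multiply the density by $e^{-\delta|x|^2/2}\mathbf 1_{\{|x|\le1/\delta\}}$ and normalise. Both sides of (3) converge as $\delta\to0$. After recentring and rotating, we may assume throughout this appendix that:

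- $\mu$ is centred and compactly supported, with covariance $\Lambda=\operatorname{diag}(\lambda_i)\succ0$;
- its density is $e^{-\delta|x|^2/2}$ times a log-concave function, for some $\delta>0$.

### B.2 A Strengthened Variance Inequality

**Lemma 8.** *Let $B\succ0$. Let $\rho$ be a centred, compactly supported law whose density is $e^{-\langle(B+\delta I)x,x\rangle/2}$ times a log-concave function, so that its covariance satisfies $\Sigma\prec B^{-1}$. For symmetric $A$, put $Q(x)=\langle Ax,x\rangle$ and $S=\int xQ(x)\,d\rho$. Then*
$$\operatorname{Var}_\rho Q+\big\langle(B^{-1}-\Sigma)^{-1}S,S\big\rangle\le8\operatorname{Tr}\big((A\Sigma)^2\big).\tag{7}$$

*Proof.* **Step 1: Interacting copies.** For $\mathbf x=(x^1,\dots,x^N)\in(\mathbb R^n)^N$ with average $\hat x$, put
$$\xi_N=\sqrt N\,\hat x,\qquad\Xi_N=\frac1{\sqrt N}\sum_j\big(x^j(x^j)^{\mathsf T}-\Sigma\big),$$
$$T_N=\sum_j(x^j-\hat x)(x^j-\hat x)^{\mathsf T}=N\Sigma+\sqrt N\,\Xi_N-\xi_N\xi_N^{\mathsf T}.$$
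Let $\rho_N\propto\omega_N\,\rho^{\otimes N}$, where $\omega_N=e^{\langle B\xi_N,\xi_N\rangle/2}$. This law is log-concave, because
$$\sum_j\langle Bx^j,x^j\rangle-\langle B\xi_N,\xi_N\rangle=\operatorname{Tr}(BT_N)$$
is a non-negative quadratic form.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto vectors with zero sum. Then $\operatorname{Tr}(AT_N)=\langle(\Pi\otimes A)\mathbf x,\mathbf x\rangle$. By exchangeability, $\Pi\otimes A$ annihilates the mean of $\rho_N$, and the covariance of $\rho_N$ has the form
$$\Pi\otimes\Gamma_N+(I-\Pi)\otimes\Gamma_N',\qquad\Gamma_N=\frac{\mathbb E_{\rho_N}T_N}{N-1}.$$
Theorem 1 in dimension $nN$ gives
$$\operatorname{Var}_{\rho_N}\operatorname{Tr}(AT_N)\le8(N-1)\operatorname{Tr}\big((A\Gamma_N)^2\big).\tag{8}$$

**Step 2: Uniform integrability.** Every exponential tilt of $\rho$ has covariance $\preceq(B+\delta I)^{-1}$. Hence, under $\rho^{\otimes N}$,
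$$\mathbb Ee^{\langle\theta,\xi_N\rangle}\le e^{\langle(B+\delta I)^{-1}\theta,\theta\rangle/2}.$$
Choose $p>1$ with $pB\prec B+\delta I$ and average over $\theta\sim N(0,pB)$. This gives $\sup_N\mathbb E\,\omega_N^p<\infty$.

Under $\rho^{\otimes N}$, the pair $(\xi_N,\Xi_N)$ has bounded moments of every order and converges in law to a centred Gaussian pair $(\xi,\Xi)$. Its moments under $\rho_N$ therefore converge to those of $(\xi,\Xi)$ reweighted by $e^{\langle B\xi,\xi\rangle/2}$.

**Step 3: The limit.** Before reweighting, $\operatorname{Tr}(A\Xi)$ has variance $\operatorname{Var}_\rho Q$, and it is the sum of $\langle\Sigma^{-1}S,\xi\rangle$ and a variable independent of $\xi$. Reweighting changes only the covariance of $\xi$, from $\Sigma$ to
$$(\Sigma^{-1}-B)^{-1}=\Sigma+\Sigma(B^{-1}-\Sigma)^{-1}\Sigma .$$
The reweighted variance of $\operatorname{Tr}(A\Xi)$ is thus the left side of (7). By the formula for $T_N$, this is the limit of $N^{-1}\operatorname{Var}_{\rho_N}\operatorname{Tr}(AT_N)$, and $\Gamma_N\to\Sigma$. Divide (8) by $N$ and let $N\to\infty$. ∎

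### B.3 A Determinant Bound

For a law $\rho\ll\mu$, write $m_\rho$ and $\Sigma_\rho$ for its mean and covariance. For $g\in\mathbb R^n$ and $B\succ0$, define
$$F_g(B)=\sup_\rho\Big\{-\langle g,m_\rho\rangle-\tfrac12\operatorname{Tr}(B\Sigma_\rho)-\mathrm{KL}(\rho\|\mu)\Big\}.\tag{9}$$
We have $\operatorname{Tr}(B\Sigma_\rho)=\min_a\int\langle B(x-a),x-a\rangle\,d\rho$. The Gibbs variational principle therefore gives
$$F_g(B)=\sup_a\phi(a,B),\qquad\phi(a,B)=\log\int e^{-\langle g,x\rangle-\langle B(x-a),x-a\rangle/2}\,d\mu .$$
Let $\rho$ be the probability law proportional to the last integrand times $\mu$. Then
$$\nabla_a\phi=B(m_\rho-a),\qquad\nabla_a^2\phi=-B(B^{-1}-\Sigma_\rho)B\prec0,$$
and $\phi\to-\infty$ as $|a|\to\infty$. So there is a unique maximiser $a$. It is smooth in $B$ and is characterised by $m_\rho=a$. The corresponding $\rho$ attains (9), and we denote its covariance by $\Sigma_g(B)$.

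**Lemma 9.** *Let $B,B'\succ0$, with $B'-B$ positive definite or negative definite. If $J=I+4(B'-B)\Sigma_g(B)$ has positive eigenvalues, then*
$$F_g(B')\le F_g(B)-\tfrac18\log\det J.$$

*Proof.* **Step 1: Derivatives.** Fix a symmetric direction $A$. Define $\Sigma,Q,S$ as in Lemma 8 for the optimal $\rho$, translated to have mean zero. At the maximiser,
$$\partial_A\phi=-\tfrac12\operatorname{Tr}(A\Sigma),\qquad\partial_A^2\phi=\tfrac14\operatorname{Var}_\rho Q,\qquad\partial_A\nabla_a\phi=-\tfrac12BS.$$
Implicit differentiation and Lemma 8 give $\partial_AF_g=-\frac12\operatorname{Tr}(A\Sigma)$ and
$$\partial_A^2F_g=\tfrac14\operatorname{Var}_\rho Q+\tfrac14\big\langle(B^{-1}-\Sigma)^{-1}S,S\big\rangle\le2\operatorname{Tr}\big((A\Sigma)^2\big).$$
Equivalently,
$$-\tfrac12\operatorname{Tr}(A\,\partial_A\Sigma_g)\le2\operatorname{Tr}\big((A\Sigma_g)^2\big).\tag{10}$$

**Step 2: A path from $B$ to $B'$.** Starting at $B_0=B$, solve $\dot B_\tau=P$, where
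$$\Delta=B'-B_\tau,\qquad\Sigma=\Sigma_g(B_\tau),\qquad J=I+4\Delta\Sigma,\qquad P=J^{-1}\Delta=(\Delta^{-1}+4\Sigma)^{-1}.$$
Run the flow as long as $B_\tau\succ0$ and both $\Delta$ and $J$ are invertible.

Put $\hat\Delta=\Sigma^{1/2}\Delta\Sigma^{1/2}$. Then $J$ is similar to the symmetric matrix $I+4\hat\Delta$, so its eigenvalues remain positive. Also $\Sigma^{1/2}P\Sigma^{1/2}=(I+4\hat\Delta)^{-1}\hat\Delta$, so $P$ is definite with the same sign as $\Delta$. Thus $B_\tau$ moves monotonically within the compact order interval between $B$ and $B'$.

Let $\Psi(\tau)=F_g(B_\tau)-\frac18\log\det J$. Using $\dot J=-4P\Sigma+4\Delta\dot\Sigma$ and $J^{-1}=I-4P\Sigma$, we find
$$\dot\Psi=-\tfrac12\operatorname{Tr}(P\Sigma)+\tfrac12\operatorname{Tr}(J^{-1}P\Sigma)-\tfrac12\operatorname{Tr}(P\dot\Sigma)=-2\operatorname{Tr}\big((P\Sigma)^2\big)-\tfrac12\operatorname{Tr}(P\dot\Sigma).$$
By (10), $\dot\Psi\le0$.

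**Step 3: The path reaches $B'$.** On the order interval, $F_g$ and $J$ are bounded. Since $\Psi\le\Psi(0)$, $\det J$ is bounded below, so $J^{-1}$ is bounded. Then $\frac d{d\tau}\log|\det\Delta|=-\operatorname{Tr}J^{-1}$ is bounded, and the flow exists for all $\tau\ge0$.

By monotonicity, $B_\tau$ converges and $\int_0^\infty\|P\|\,d\tau<\infty$. Since $\Delta=JP$, the limit is $B'$. Therefore $F_g(B')=\lim_\tau\Psi(\tau)\le\Psi(0)$. ∎

### B.4 Conclusion of the Proof

Let $\nu=\nu_{1,y}$, with mean $m$ and covariance $\Sigma$, and put $g=m-y$. We must bound $\langle g,m\rangle$. Define
$$d_i=\min(1,1/\lambda_i),\qquad w_i=\sqrt{d_i(1+4\lambda_i)}>1,$$
$$D=\operatorname{diag}(\lambda_id_i),\qquad K=\operatorname{diag}\Big(\frac{w_i^2-w_i}{4\lambda_id_i}\Big).$$
Then $1+4(1-K_{ii})\lambda_i=w_i/d_i>1$, so $0\prec K\prec I$.

**Step 1: Two variational problems.** We have $\nu\propto e^{-\langle g,x\rangle-|x-m|^2/2}\mu$, and the mean of $\nu$ is $m$. So $\nu$ attains $F_g(I)$, and $\Sigma_g(I)=\Sigma$. Using $\nu$ as a competitor in $F_0(I-K)$ and subtracting gives
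$$\langle g,m\rangle\le F_0(I-K)-F_g(I)-\tfrac12\operatorname{Tr}(K\Sigma).\tag{11}$$

**Step 2: Increasing the tilt.** Apply Lemma 9 to $F_0$ with $B=\theta I$ and $B'=I-K$, and let $\theta\downarrow0$. We have $F_0(\theta I)\le0$. Since the support is compact and the centre $a$ lies in it, $\Sigma_0(\theta I)\to\Lambda$. Hence
$$F_0(I-K)\le-\tfrac18\sum_i\log(w_i/d_i).\tag{12}$$

**Step 3: Decreasing the tilt.** Put
$$G=I+4K^{1/2}\Sigma K^{1/2},\qquad R=K^{1/2}G^{-1}K^{1/2}.$$
Then $0\prec R\prec I$ and $I-4R\Sigma=K^{1/2}G^{-1}K^{-1/2}$. Lemma 9 with $B=I$ and $B'=I-R$ gives
$$-F_g(I)\le-F_g(I-R)+\tfrac18\log\det G.\tag{13}$$

**Step 4: Rate–distortion.** Let $x\sim\mu$ and $Y=(D^{-1}-\Lambda^{-1})^{1/2}x+Z$, with $Z$ an independent standard Gaussian vector. Use the conditional law $\rho$ of $x$ given $Y$ as a competitor in (9), and average over $Y$. The three terms are controlled as follows.

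- $\mathbb E\,m_\rho=0$.
- $\mathbb E\,\Sigma_\rho\preceq D$, since $D$ is the error covariance of the best linear estimator of $x$.
- $\mathbb E\,\mathrm{KL}(\rho\|\mu)$ is the mutual information of $x$ and $Y$. It is at most $-\frac12\sum_i\log d_i$, since a Gaussian maximises the entropy of $Y$ at given covariance.

Therefore
$$-F_g(I-R)\le\tfrac12\operatorname{Tr}\big((I-R)D\big)-\tfrac12\sum_i\log d_i.\tag{14}$$

**Step 5: Eliminating $\Sigma$.** Combining (11)–(14),
$$\langle g,m\rangle\le\sum_i\Big(\tfrac12\lambda_id_i-\tfrac38\log d_i-\tfrac18\log w_i\Big)+\tfrac18\,\chi(G),$$
where
$$\chi(G)=\log\det G-\operatorname{Tr}(G-I)-4\operatorname{Tr}(G^{-1}KD).$$
The function $\chi$ is concave on positive-definite matrices. Its gradient $G^{-1}-I+4G^{-1}KDG^{-1}$ vanishes at $\operatorname{diag}(w_i)$, because $4KD=\operatorname{diag}(w_i^2-w_i)$. Hence $\chi(G)\le\sum_i\big(\log w_i-2(w_i-1)\big)$, and
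$$\langle g,m\rangle\le\sum_i\Big(\tfrac12\lambda_id_i-\tfrac38\log d_i-\tfrac14(w_i-1)\Big)=\sum_i\psi(\lambda_i).\qquad∎$$

## C Proofs of the Error Bounds

Throughout, $\bar x=0$. Along the median path we write $m=m(r,y(r))$ and $v=m-y=ry'$.

### C.1 An Energy Estimate

Define
$$\mathcal E(r,y)=-\frac2{r^2}\log\int e^{-r^2|x-y|^2/2}d\mu=|m(r,y)-y|^2+\operatorname{Var}(\nu_{r,y})+\frac2{r^2}\mathrm{KL}(\nu_{r,y}\|\mu).\tag{15}$$
Jensen's inequality gives $\mathcal E(r,y)\le\operatorname{Var}(\mu)+|y|^2$. Differentiation gives
$$\nabla_y\mathcal E=2(y-m(r,y)),\qquad r\,\partial_r\mathcal E=-4r^{-2}\,\mathrm{KL}(\nu_{r,y}\|\mu)\le0.$$
Thus $E(r)=\mathcal E(r,y(r))$ satisfies $rE'\le-2|v|^2$. Since $y(0+)=0$,
$$E\text{ is non-increasing},\qquad E\le\operatorname{Var}(\mu),\qquad\int_0^\infty|v|^2\frac{dr}r\le\tfrac12\operatorname{Var}(\mu).\tag{16}$$

### C.2 Proof of Theorem 6

**Step 1: The bound.** By Proposition 5,
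$$r\frac d{dr}|y|^2=2\langle v,m\rangle-2|v|^2\le\frac2{r^2}\sum_i\psi(r^2\lambda_i).$$
Since $\int_0^\infty2r^{-3}\psi(r^2\lambda)\,dr=\kappa\lambda$, we obtain $|y(r)|^2\le\kappa\operatorname{Var}(\mu)$ for all $r$.

To evaluate $\kappa$, substitute $w=\sqrt{1+4s}$ on $[0,1]$ and $w=1/s$ on $[1,\infty)$:
$$\int_0^1\frac{\psi(s)}{s^2}ds=\int_1^{\sqrt5}\frac{w\,dw}{(1+w)^2}=\log\frac{1+\sqrt5}2+\frac{\sqrt5-3}4,$$
$$\int_1^\infty\frac{\psi(s)}{s^2}ds=\frac38+\frac34-\frac14\int_0^1\sqrt{4+w}\,dw=\frac{59-20\sqrt5}{24}.$$
It remains to show that $y(r)$ converges in norm.

**Step 2: The energy vanishes.** Approximating $\mu$ by its projections shows that every $\nu_{r,y}$ is log-concave and that $\mathcal E(r,\cdot)$ is convex. Convexity and Jensen's inequality give
$$E(r)\le\mathcal E(r,0)-2\langle v,y\rangle\le\int\mathcal E(r,x)\,d\mu(x)+2|v||y|.$$
For every $\delta>0$ we have $\mathcal E(r,x)\le\delta^2-2r^{-2}\log\mu\{x':|x'-x|\le\delta\}$. So $\mathcal E(r,x)\to0$ on the support of $\mu$, and the integral tends to zero by dominated convergence.

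By Step 1, $y$ is bounded. By (16), $v\to0$ along some sequence $r\to\infty$. As $E$ is monotone, $E(r)\to0$.

**Step 3: Restarting.** Fix $r_0>0$. Put $y_0=y(r_0)$, $E_0=E(r_0)$ and $\nu_0=\nu_{r_0,y_0}$. Let $\nu_0$ have mean $m_0$ and covariance eigenvalues $\lambda_i^0$. For $r>r_0$,
$$\nu_{r,y}\propto e^{-p|x-\tilde y|^2/2}\,\nu_0,\qquad p=r^2-r_0^2,\qquad p\tilde y=r^2y-r_0^2y_0 .$$
Here $p(m-\tilde y)=r^2v-r_0^2(m-y_0)$. Proposition 5 for $\nu_0$ and the monotonicity of $\psi$ yield
$$r^2\langle v,m-m_0\rangle\le\sum_i\psi(r^2\lambda_i^0)+r_0^2\,|m-y_0|\,|m-m_0|.$$
Let $q=|y-m_0|^2$. By (15) and (16), both $|v|$ and $|m_0-y_0|$ are at most $\sqrt{E_0}$. Hence
$$|m-y_0|\,|m-m_0|\le\big(\sqrt q+2\sqrt{E_0}\big)^2\le2q+8E_0,$$
and so
$$rq'\le2\langle v,m-m_0\rangle\le\frac2{r^2}\sum_i\psi(r^2\lambda_i^0)+\frac{r_0^2}{r^2}(4q+16E_0).$$
Since $\int_{r_0}^\infty r_0^2r^{-3}dr=1/2$, Grönwall's inequality and (15) give
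$$\sup_{r\ge r_0}q(r)\le e^2\big(q(r_0)+\kappa\operatorname{Var}(\nu_0)+8E_0\big)\le9e^2E_0 .$$
By Step 2 this tends to zero as $r_0\to\infty$. Thus $y(r)$ is Cauchy, and its limit inherits the bound of Step 1. ∎

### C.3 Proof of Theorem 7

**Step 1: The upper bound.** The case $V=0$ is trivial, so rescale to $V=1$. For $r\le1$, (15) and (16) give $d\nu_{r,y}/d\mu\le e^{r^2E/2}\le e^{1/2}<2$. Hence
$$|m|=\Big|\int x\Big(\frac{d\nu_{r,y}}{d\mu}-1\Big)d\mu\Big|\le\int|x|\,d\mu\le1,$$
and $|y(r)|\le1$ by (6). For $r>1$, Cauchy–Schwarz and (16) give
$$|y(r)-y(1)|\le\int_1^r|v(s)|\frac{ds}s\le\sqrt{\tfrac12\log r}.$$

**Step 2: The parabola.** Let $\xi$ have the law $N(0,L^{-2})$ conditioned on $[-L,L]$. In orthonormal coordinates, let $\mu_L$ be the law of
$$x_1=\big(\xi,\ \pm\sqrt{1-\xi/L}\big),$$
with an independent fair sign. It is centred, and its variance is $1+\mathbb E\xi^2\le1+L^{-2}$.

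By symmetry the median path stays on the first axis, so we treat $y$ and $m$ as scalars. Put $c=1/(2L)$. Up to terms not involving $\xi$, we have $|x_1-(y,0)|^2=(\xi-y-c)^2$. Thus $m$ is the mean of
$$N\Big(k(y+c),\ \frac1{r^2+L^2}\Big)\text{ conditioned on }[-L,L],\qquad k=\frac{r^2}{r^2+L^2}.$$
In particular $m\le L$, and $m\ge0$ whenever $y\ge-c$. By (6) and continuity, $0\le y\le L$ for all $r$.

**Step 3: Sliding to the vertex.** Write this conditioned density as $e^{-U}$. Its mode is $\xi_*=\min(k(y+c),L)$, and $r^2(\xi-\xi_*)^2\le U'(\xi)(\xi-\xi_*)$ on $[-L,L]$. Integration by parts bounds the expectation of the right side by one. Hence $|m-\xi_*|\le1/r$.

Since $k(y+c)\ge y+c-2L^3/r^2$, equation (2) gives
$$ry'\ge\min(c,L-y)-\omega(r),\qquad\omega(r)=\frac1r+\frac{2L^3}{r^2}.$$
We have $\int_{L^2}^\infty\omega(s)\,ds/s=L^{-2}+L^{-1}\le2$. For $r\ge L^2$, set $\tilde y(r)=y(r)+\int_{L^2}^r\omega(s)\,ds/s$. Then
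$$r\tilde y'\ge\min(c,L-y)\ge0 .$$
So $\tilde y$ is non-decreasing and bounded, and $y$ converges. A limit below $L$ would make $\tilde y$ unbounded. Therefore $M(\mu_L)=(L,0)$.

Finally, $r\tilde y'\ge c$ as long as $\tilde y\le L-c$. At $r=L^2e^{2L^2}$ we thus have $\tilde y\ge L-c$, and so $y\ge L-3$. At this value of $r$, the right side of (4) is $L+O(1)$. ∎
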